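# Straggler-Resilient Decentralized Learning via One-Sided Updates: Linear Speedup on Non-I.I.D. Data for Every Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD becomes faster when workers stop waiting for stragglers, but fast workers then contribute more gradients than slow ones. On non-i.i.d. data this can change the objective being optimized. Existing remedies with a linear speedup balance the update frequencies, reweight the workers or store gradients. We prove that none of these is needed if averaging is one-sided: a worker that finishes a gradient averages with the current parameters of all its neighbors, stragglers included, and changes only its own parameter. For non-convex objectives, on every connected graph and every schedule independent of the gradient noise, this method converges on the true objective at rate $\mathcal O(1/\sqrt{NS})$. Here $N$ is the number of workers and $S$ is an effective iteration count. The bound contains no delay parameter, and its transient time is the one known for synchronous decentralized SGD. We also prove that an effective iteration costs the mean computation time of the workers, rather than the maximum, on every graph.

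## 1 Introduction

In decentralized SGD (DSGD), each of $N$ workers alternates between taking a local stochastic gradient step and averaging with its neighbors. After $K$ synchronous iterations, the squared gradient norm is $\mathcal O(1/\sqrt{NK})$ for large $K$, even on non-i.i.d. data [2, 4]. This linear speedup is counted in iterations, and the slowest worker sets their pace.

Asynchronous methods remove the barrier, but their workers update at different frequencies. Analyses for non-i.i.d. data therefore sample the active workers with probabilities matched to the objective [3, 5, 13]. For an arbitrary order of updates, the general framework of Even, Koloskova and Massoulié leaves an error proportional to the data heterogeneity [5, Remark 1]. Methods that remove this error use globally coordinated batches [6, 7], gradient tables [8], gradient tracking [22], or learning rates scaled by the workers' speeds [9].

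Xiong, Yan, Wang and Li [1] sought the benefits of both synchronous and asynchronous training without such devices. Their algorithm, DSGD-AAU, averages only among workers that have finished, which keeps the stale parameters of stragglers out of the update. They state a linear speedup for non-i.i.d. data under a connectivity assumption. We show in Section 3 that this statement fails on three workers. The question behind it remains: *can plain decentralized SGD, with one learning rate and no waiting, keep the synchronous guarantee on non-i.i.d. data when worker speeds are arbitrary and unknown?*

We answer it affirmatively, and the stale parameters are what makes this possible. A straggler's parameter stays in its neighbors' averages until it is replaced. It gains weight during that time, and the gain offsets the straggler's lower update frequency. The update rule, which we call *one-sided asynchronous updates* (OAU), is classical [10, 11, 12]. Our contributions concern its analysis:

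- We show that doubly stochastic averaging with a common learning rate, including DSGD-AAU, can diverge when speeds differ (Proposition 1).
- We prove that DSGD-OAU has a linear speedup for non-convex objectives and non-i.i.d. data (Theorem 1). The schedule enters the bound only through an effective iteration count $S$. To our knowledge, this is the first such guarantee for an asynchronous method with no sampling assumption and no correction for worker speeds.
- We give a lower bound on $S$ that holds for every schedule and does not involve the graph (Theorem 2). Consequently, accuracy $\varepsilon$ is reached in wall-clock time $\mathcal O(\bar\tau L_F\Delta\sigma^2/(N\varepsilon^2))$ plus lower-order terms, where $\bar\tau$ is the mean computation time. This is the leading term of the optimal centrally coordinated methods [6, 7].

## 2 Background

**Notation.** Let $N\ge2$ and $[N]=\{1,\dots,N\}$. We write $\mathbf 1$ for the all-one vector, $\mathbf J=\mathbf 1\mathbf 1^\top/N$, and $\|\cdot\|$ for the Euclidean norm. The symbols $\lesssim$ and $\mathcal O$ in formal statements hide only absolute constants.

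The workers solve
$$\min_{\mathbf w\in\mathbb R^d}F(\mathbf w):=\frac1N\sum_{j=1}^NF_j(\mathbf w),$$
where only worker $j$ can sample gradients of $F_j$. They start at a common point $\mathbf w_0$, and $\Delta:=F(\mathbf w_0)-\inf F<\infty$.

Communication takes place on a connected undirected graph with a symmetric stochastic consensus matrix $\mathbf P$. Let $\mathbf A=\mathbf I-\mathbf P$, and let $\mathbf Z$ be its pseudoinverse. We use two graph parameters: the spectral gap $\lambda$, which is the smallest positive eigenvalue of $\mathbf A$, and
$$H:=N\max_jZ_{jj}\le N/\lambda .$$
The number $H$ is the largest expected time for the random walk $\mathbf P$ to reach a given worker from a uniform start. With the usual weights it has order $N$ on expanders, $N\log N$ on two-dimensional tori, and $N^2$ on rings.

For $L$-smooth local functions, noise variance $\sigma^2$ and heterogeneity $\varsigma^2$, the standard bound for $K$ iterations of synchronous DSGD is [4]
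$$\mathcal O\left(\sigma\sqrt{\frac{L\Delta}{NK}}+\Big(\frac{L\Delta}{K}\Big)^{2/3}\Big(\frac{\sigma^2}{\lambda}+\frac{\varsigma^2}{\lambda^2}\Big)^{1/3}+\frac{L\Delta}{\lambda K}\right).\tag{1}$$

In an asynchronous run, $k=0,1,\dots$ indexes the moments at which updates occur, and $\mathcal N(k)$ is the set of workers that update at moment $k$. We call the sequence $(\mathcal N(k))_k$ the *schedule*. Let $\mathbf D_k$ be the diagonal indicator matrix of $\mathcal N(k)$. The matrices $\mathbf W(k)$ and $\mathbf G(k)$ have the parameters $\mathbf w_j(k)$ and the stochastic gradients $g_j(k)$ as rows. The average parameter is $\bar{\mathbf w}(k)$.

## 3 DSGD-OAU

DSGD-AAU has the form
$$\mathbf W(k+1)=\mathbf P(k)\big(\mathbf W(k)-\eta\mathbf D_k\mathbf G(k)\big),\qquad \mathbf P(k)\text{ doubly stochastic}.\tag{2}$$
Every gradient moves $\bar{\mathbf w}$ with the same weight, so a worker's influence is proportional to its update frequency.

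**Proposition 1.** *For all $L,\varsigma>0$, there are three $L$-smooth functions on $\mathbb R$, with $|F_j'-F'|\le\varsigma$ and $F$ convex and minimized at $0$, such that the following holds. Let $\mathcal N(k)=\{1,2\}$ for even $k$ and $\mathcal N(k)=\{1,2,3\}$ for odd $k$. With exact gradients and any $\eta>0$, every method of the form (2) satisfies $\bar w(k)\to\infty$ and $|F'(\bar w(k))|\to\varsigma/10$.*

*Proof.* Let $F'(w)$ be $Lw$ clipped to $[-\varsigma/10,\varsigma/10]$. Put $F_1=F_2=F-\varsigma w/2$ and $F_3=F+\varsigma w$. The five gradients used in two consecutive iterations sum to at most $5\varsigma/10-2\varsigma+\varsigma=-\varsigma/2$. Hence $\bar w(k+2)\ge\bar w(k)+\eta\varsigma/6$. ∎

The Pathsearch procedure of [1] produces this schedule on a triangle with computation times $1,1,2.5$. The main theorem of [1] would bound the limiting squared gradient by $\mathcal O(\eta)$, so it cannot hold as stated. Its proof treats all $N$ gradients in each iteration as unbiased, although the inactive workers contribute zero.

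We instead give up double stochasticity at individual iterations.

> **Algorithm 1: DSGD-OAU, at worker $j$.** Start with $\mathbf w_j=\mathbf w_0$ and repeat:
>
> 1. Compute a stochastic gradient $g_j$ of $F_j$ at $\mathbf w_j$.
> 2. Set $\mathbf w_j\leftarrow\sum_iP_{ji}\mathbf w_i-\eta g_j$, using the current parameters of all neighbors.
> 3. Send the new $\mathbf w_j$ to the neighbors.

No worker waits for another's computation. Gradients are never stale, because only worker $j$ changes $\mathbf w_j$. As in [1], we consider computational stragglers and neglect transmission time. In matrix form,
$$\mathbf W(k+1)=\mathbf M_k\mathbf W(k)-\eta\mathbf D_k\mathbf G(k),\qquad\mathbf M_k:=\mathbf I-\mathbf D_k\mathbf A.\tag{3}$$

Two matters need to be settled. The matrices $\mathbf M_k$ are only row-stochastic and vary arbitrarily, so the method might still weight the data unequally or fail to average the noise. Section 4 excludes both possibilities. Stragglers also hold their neighbors back, and Section 5 determines what this costs in time.

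## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Consensus matrix).** $\mathbf P$ is symmetric, stochastic and irreducible, with $P_{jj}\ge1/2$ for all $j$.

**Assumption 2 (Schedule).** The schedule is deterministic, or it is independent of the gradient sampling and we condition on it.

**Assumption 3 (Smoothness).** Each $\nabla F_j$ is $L$-Lipschitz, and $\nabla F$ is $L_F$-Lipschitz with $L_F\le L$.

**Assumption 4 (Gradient noise).** Given the iterations before $k$, the errors $\xi_j(k)=g_j(k)-\nabla F_j(\mathbf w_j(k))$ for $j\in\mathcal N(k)$ are independent, have mean zero, and have second moment at most $\sigma^2$.

**Assumption 5 (Heterogeneity).** $\frac1N\sum_j\|\nabla F_j(\mathbf w)-\nabla F(\mathbf w)\|^2\le\varsigma^2$ for all $\mathbf w$.

The lazy Metropolis weights $P_{ij}=1/(2\max\{\deg i,\deg j\})$ satisfy Assumption 1. Assumption 2 places no bound on computation times, speed ratios or pauses. Assumptions 3–5 are standard.

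### 4.2 Convergence Analysis for DSGD-OAU

The number of updates is not a measure of progress, since one worker may make almost all of them. We instead attach a counter to each parameter. An updating worker averages the counters just as it averages the parameters, and then adds one:
$$\mathbf u(0)=\mathbf 0,\qquad\mathbf u(k+1)=\mathbf M_k\mathbf u(k)+\mathbf D_k\mathbf 1,\qquad S(k):=\frac1N\sum_ju_j(k).\tag{4}$$
We call $S(k)$ the *effective iteration count*. It is nondecreasing by Lemma 1, and it equals $k$ in a synchronous run. For $S=S(K)$, define
$$\mathcal E_K:=\sum_{k=0}^{K-1}\frac{S(k+1)-S(k)}{S}\cdot\frac1N\sum_{j=1}^N\mathbb E\|\nabla F(\mathbf w_j(k))\|^2 .$$
This is the expected squared gradient norm at a random worker and a random effective iteration.

**Theorem 1.** *There is an absolute constant $c>0$ such that, under Assumptions 1–5, if $0<\eta\le c/(LH)$ and $S\ge H$, then*
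$$\mathcal E_K\lesssim\frac{\Delta}{\eta S}+\frac{\eta L_F\sigma^2}{N}+\eta^2L^2\Theta+\frac{\varsigma^2}{\lambda S},\qquad\Theta:=\frac{H\sigma^2}{N}+\frac{\varsigma^2}{\lambda^2}.\tag{5}$$

**Remark 1.** The admissible learning rates do not depend on the schedule. Heterogeneity appears only with a factor $\eta^2$ or $1/S$, so it creates no error floor. If a worker stops permanently, then $S$ stays bounded by Lemma 3. Some such restriction is unavoidable, because that worker's data are no longer available.

To see why (5) holds, trace a parameter backward in time. The trace rests at a worker until it meets one of that worker's updates, and then takes a step of the walk $\mathbf P$. The schedule controls the resting times, but it has no effect on the sequence of workers visited. The proof develops this observation into three estimates:

- All workers receive the same total weight, up to $\mathcal O(H/N)$.
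- The squared weights sum to $\mathcal O((S+H)/N)$, which averages the noise.
- Two traces meet after $\mathcal O(H)$ steps in expectation, which gives consensus.

Tuning the learning rate in Theorem 1 gives the convergence rate.

**Corollary 1.** *Under Assumptions 1–5, if $S\ge H$, a suitable $\eta$ gives*
$$\mathcal E_K\lesssim\sigma\sqrt{\frac{L_F\Delta}{NS}}+\Big(\frac{L\Delta}{S}\Big)^{2/3}\Theta^{1/3}+\frac{HL\Delta+\varsigma^2/\lambda}{S}.\tag{6}$$
*Moreover, for each $\varepsilon>0$ there is one learning rate, the same for all schedules, such that $\mathcal E_K\le\varepsilon$ whenever*
$$S\ge S_\varepsilon:=C\left(\frac{L_F\Delta\sigma^2}{N\varepsilon^2}+\frac{L\Delta\sqrt\Theta}{\varepsilon^{3/2}}+\frac{HL\Delta+\varsigma^2/\lambda}{\varepsilon}\right)+H,\tag{7}$$
*where $C$ is an absolute constant.*

**Remark 2.** Since $H/N\le1/\lambda$, the first two terms of (6) are at most those of the synchronous bound (1), with $S$ in place of $K$. The third term is larger, but it does not change the order of the transient time. Treating $L,L_F,\Delta,\sigma,\varsigma$ as constants, the linear speedup term dominates once $S\gtrsim N^3/\lambda^4$, exactly as in (1). For i.i.d. data, $S\gtrsim NH^2$ suffices. On rings and tori, the factor $H/N$ has the same order as the improved synchronous factor of [14].

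## 5 Realization of DSGD-OAU

We now describe what the algorithm requires of a worker and how fast $S$ grows in wall-clock time.

**Intuition.** Take two workers with all $P_{ij}=1/2$ and constant gradients $g_1,g_2$, and let worker 1 be much faster. While worker 2 computes, $\mathbf w_1$ approaches $\mathbf w_2-2\eta g_1$ and goes no further. The next update of worker 2 then moves $\mathbf w_2$ by about $-\eta(g_1+g_2)$. Both datasets receive the same weight, although neither worker knows the other's speed.

**Realization.** Neighbors can send the increments of their parameters, so that worker $j$ maintains $\sum_{i\ne j}P_{ji}\mathbf w_i$ in a single extra vector. No global counter or path search is needed. The counters (4) are optional and add one scalar to each message. By Lemma 3, a worker that observes $u_j\ge S_\varepsilon+4H$ knows that (7) holds.

The updates of a worker divide time into *computation intervals* $[\alpha,\beta)$, where $\beta$ is an update time and $\alpha$ is the preceding update time, or $0$. Let $S[T]$ be the effective iteration count after all updates made by time $T$.

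**Theorem 2.** *Suppose Assumption 1 holds and every worker updates at least once in $[T',T]$. Then, for every nonzero finite measure $\mu$ on $[0,T')$,*
$$S[T]\ge\frac{N\,\mu([0,T'))^2}{2\sum_I\mu(I)^2},\tag{8}$$
*where the sum runs over the computation intervals of all workers that end by time $T$. In particular:*

*(a) If the intervals of worker $j$ have length at most $\tau_j$, with mean $\bar\tau=\frac1N\sum_j\tau_j$ and maximum $\tau_{\max}$, then*
$$S[T]\ge\frac{T-\tau_{\max}}{2\bar\tau}.$$
*If the lengths equal $\tau_j$, then also $S[T]\le2T/\bar\tau+8H$.*

*(b) If the lengths at worker $j$ are i.i.d. copies of $X_j>0$ with $\mathbb EX_j^2<\infty$, then almost surely*
$$\liminf_{T\to\infty}\frac{S[T]}T\ge\Big(\frac2N\sum_j\frac{\mathbb EX_j^2}{\mathbb EX_j}\Big)^{-1}.$$

*(c) Suppose each worker updates after every $m$ sample gradients. Suppose also that $(0,T]$ is split into $R$ consecutive periods, where worker $j$ finishes $n_{j,r}\ge1$ samples in period $r$ and $\frac1N\sum_j1/n_{j,r}\le1/m$. Then $S[T]\ge(R-N)/6$.*

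The measure $\mu$ acts as a clock, and it may be chosen after the schedule is known. The condition in (c) is the stopping rule of Malenia SGD [6], the optimal server-based method for heterogeneous data. Thus, for arbitrarily changing speeds, effective iterations keep pace with its rounds at the same batch size.

**Corollary 2.** *Under Assumptions 1–5, if each computation of worker $j$ takes at most $\tau_j$, then DSGD-OAU with the learning rate of Corollary 1 reaches $\mathcal E_K\le\varepsilon$ by time*
$$4\bar\tau S_\varepsilon=\mathcal O\left(\bar\tau\Big(\frac{L_F\Delta\sigma^2}{N\varepsilon^2}+\frac{L\Delta\sqrt\Theta}{\varepsilon^{3/2}}+\frac{HL\Delta+\varsigma^2/\lambda}{\varepsilon}+H\Big)\right).$$

**Example.** Let one worker need time $N$ per gradient and all others need time $1$. A synchronous iteration takes time $N$. Here $\bar\tau<2$, so an effective iteration takes time less than $4$ in the long run, on any graph and wherever the straggler is placed.

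**Remark 3.** Tyurin and Richtárik [6, 7] prove that zero-respecting methods need time $\Omega\big(\frac{L_F\Delta}{\varepsilon}(\tau_{\max}+\frac{\bar\tau\sigma^2}{N\varepsilon})\big)$ when computation times are fixed and only the smoothness of $F$ is constrained. The leading term of Corollary 2 equals the noise term of their bound. We do not claim that the lower-order terms are optimal. Nor do we claim minimax optimality within the smaller classes obtained by fixing $L$ and $\varsigma$.

## 6 Related Work

One-sided asynchronous averaging goes back to Tsitsiklis, Bertsekas and Athans [10]. With symmetric weights, it can be viewed as block coordinate descent on a penalized objective. Wu et al. [11] show, for deterministic convex problems, that the asynchronous method converges to the fixed points of the synchronous one. Mishchenko et al. [21] use a related averaging of the workers' latest parameters at a server.

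***The closest non-convex results.*** Zhou and Pu [12] analyze the stochastic method through block coordinate descent under bounded computation and communication times. They allow message delays and unbounded heterogeneity, which we do not. To our knowledge, their analysis gives neither a linear speedup nor a dependence on the mean computation time. SWIFT [13] is also one-sided and wait-free, but its analysis samples the active worker independently at each step. The framework of [5] covers arbitrary schedules without an error floor only for homogeneous data.

***Optimal time complexities.*** Malenia SGD [6] and its decentralized version, Amelie SGD [7], aggregate a global batch before each step. Ringleader ASGD [8] keeps a gradient table at a server. Rescaled ASGD [9] scales each worker's learning rate by its computation time. Corollary 2 obtains the same dependence of the leading term on worker speeds from neighbor averaging alone.

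***Time-varying directed networks.*** General row-stochastic sequences require an explicit bias correction [15]. Even Push-Pull can lose its linear speedup on time-varying digraphs [16]. Theorem 1 shows that neither difficulty arises for the sequences $\mathbf I-\mathbf D_k\mathbf A$ generated by stragglers.

***Proof techniques.*** Backward weights appear in [10]. Lemma 2(ii) is the odometer identity familiar from divisible sandpiles [19]. Lemma 2(iii) is a discrete analogue of the duality estimate of Pierre and Schmitt [18]. Lemma 3 adapts the argument of Coppersmith, Tetali and Winkler [17] for random walks moved by an adversary. The corrector in Appendix A.1 follows the Poisson equation method of stochastic approximation [20].

## 7 Conclusion

We showed that plain decentralized SGD with one-sided updates optimizes the correct objective, with a linear speedup, when worker speeds are arbitrary and unknown. Its pace is set by the mean computation time on every graph. The results are theoretical, and we report no experiments. They do not cover delayed messages or schedules that react to the sampled gradients.

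## Appendix A. Proofs of Main Results

Assumption 1 gives $\mathbf 0\preceq\mathbf A\preceq\mathbf I$, with kernel spanned by $\mathbf 1$. Hence $\mathbf Z\succeq\mathbf 0$, $\mathbf Z\mathbf 1=\mathbf 0$, and
$$\mathbf A\mathbf Z=\mathbf Z\mathbf A=\mathbf I-\mathbf J,\qquad|Z_{ij}|\le H/N,\qquad H\ge\operatorname{tr}\mathbf Z\ge\max\{N-1,1/\lambda\}.\tag{9}$$
In particular, $H\ge1$ and $N\le2H$.

For $k\ge s$, let $\mathbf u^s(k)$ be the counters (4) restarted from $\mathbf u^s(s)=\mathbf 0$, and let $\boldsymbol\Phi_{k:s}=\mathbf M_{k-1}\cdots\mathbf M_s$. By linearity,
$$\mathbf u(k)=\boldsymbol\Phi_{k:s}\mathbf u(s)+\mathbf u^s(k).\tag{10}$$
Lemmas 1–3 concern only these matrices. They are proved in Appendix A.4.

### A.1 Proof of Theorem 1

For a random vector $\mathbf x$, write $\|\mathbf x\|_E=(\mathbb E\|\mathbf x\|^2)^{1/2}$. All such norms below are finite by Assumptions 3 and 4. Put
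$$\gamma=\eta H,\qquad\kappa=\gamma L\le c,\qquad\nu=\eta\sigma\sqrt{H/N},\qquad\zeta=\eta\varsigma/\lambda,\qquad\omega=\nu+\zeta .$$

**Step 1: Blocks.** Extend the schedule after its first $K$ iterations by fully active iterations. This does not affect $\mathcal E_K$. Set $k_0=0$, and let $k_{b+1}$ be the first $t$ with $\max_ju_j^{k_b}(t)\ge32H$. Let $R$ be the first index with $k_R\ge K$.

The largest counter grows by at most $1\le H$ per iteration. By Lemmas 1 and 3, each block $[s,t]=[k_b,k_{b+1}]$ therefore satisfies
$$u_j^s(k)\le33H\quad(s\le k\le t),\qquad u_j^s(t)\ge28H,\qquad|u_i^s(t)-u_j^s(t)|\le4H.\tag{11}$$
Also, any two rows of $\boldsymbol\Phi_{t:s}$ have total variation distance at most $1/4$.

By (10), $\min_ju_j$ grows by at least $28H$ per block, so $S\ge28H(R-1)$. Lemma 3 gives $\max_ju_j(s)\le S(s)+4H$. Using (10) again and $S\ge H$, we obtain
$$RH\le2S,\qquad S(k_{b+1})-S(k_b)\le37H.\tag{12}$$

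**Step 2: A corrector for heterogeneity.** Define
$$\chi_j(\mathbf y)=\sum_iZ_{ji}\nabla F_i(\mathbf y)=\sum_iZ_{ji}\big(\nabla F_i(\mathbf y)-\nabla F(\mathbf y)\big).$$
By (9), $\chi_j$ is $HL$-Lipschitz and $\sum_iA_{ji}\chi_i=\nabla F_j-\nabla F$. Assumption 5, together with $\|\mathbf Z\|=1/\lambda$ and $(\mathbf Z^2)_{jj}\le Z_{jj}/\lambda$, gives
$$\frac1N\sum_j\|\chi_j(\mathbf y)\|^2\le\frac{\varsigma^2}{\lambda^2},\qquad\max_j\|\chi_j(\mathbf y)\|^2\le\frac{H\varsigma^2}{\lambda}.\tag{13}$$

Let $\pi^*(k)=\boldsymbol\Phi_{k_R:k}^\top\mathbf 1/N$, which is a deterministic probability vector. For $0\le b\le R$, define $\mathbf y_b$ by
$$\mathbf y_b=\sum_j\pi_j^*(k_b)\big(\mathbf w_j(k_b)+\eta\chi_j(\mathbf y_b)\big).\tag{14}$$
The right side is $\kappa$-Lipschitz in $\mathbf y_b$. For $c<1$, the solution exists, is unique, and is a Lipschitz function of $\mathbf W(k_b)$.

Fix a block $[s,t]=[k_b,k_{b+1}]$. Within it, put
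$$\mathbf v_j(k)=\mathbf w_j(k)+\eta\chi_j(\mathbf y_b),\qquad\mathbf e_j(k)=\nabla F_j(\mathbf w_j(k))-\nabla F_j(\mathbf y_b).$$
An inactive worker keeps its $\mathbf v_j$. For an active worker, (3) becomes
$$\mathbf v_j(k+1)=\sum_iP_{ji}\mathbf v_i(k)-\eta\big(\nabla F(\mathbf y_b)+\mathbf e_j(k)+\xi_j(k)\big).\tag{15}$$
Thus all workers now have the same main drift. Define
$$G_b=\|\nabla F(\mathbf y_b)\|_E,\qquad\delta_b=\max_{i,j}\|\mathbf v_i(s)-\mathbf v_j(s)\|_E,$$
$$\rho_b=\zeta+\max_{j,\ s\le k\le t}\|\mathbf v_j(k)-\mathbf y_b\|_E .$$

**Step 3: Estimates within a block.** Take $\ell\in[s,t]$ and any deterministic probability vector $\pi(\ell)$. Let $\pi(k)$, $\mathbf a(k)$ and $U$ be as in Lemma 2 for the interval $[s,\ell]$. Part (i) of that lemma and (15) give
$$\sum_j\pi_j(\ell)\mathbf v_j(\ell)=\sum_j\pi_j(s)\mathbf v_j(s)-\eta U\nabla F(\mathbf y_b)-\mathbf e-\mathbf n,\tag{16}$$
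where
$$\mathbf e=\eta\sum_{k,j}a_j(k)\mathbf e_j(k),\qquad\mathbf n=\eta\sum_{k,j}a_j(k)\xi_j(k).$$

By (11), $U\le33H$, so Lemma 2(ii) gives $\sum_ka_j(k)\le35H/N$ for every $j$. Moreover,
$$\|\mathbf e_j(k)\|_E\le L(\rho_b-\zeta)+L\eta\|\chi_j(\mathbf y_b)\|_E .$$
Since the weights are deterministic, $\mathbf n$ is a sum of orthogonal terms and has mean zero given the iterations before $s$. Now (13) and Lemma 2(iii) yield
$$\|\mathbf e\|_E\le35\kappa\rho_b,\qquad\|\mathbf n\|_E\le\eta\sigma\sqrt{67H/N}\le9\nu.\tag{17}$$

We use (16) and (17) in three ways.

*Distance from the reference point.* Let $\pi(\ell)$ be a point mass. Both $\sum_j\pi_j(s)\mathbf v_j(s)$ and $\mathbf y_b$ are deterministic convex combinations of the $\mathbf v_j(s)$, so their distance in $\|\cdot\|_E$ is at most $\delta_b$. Hence
$$\rho_b\le\zeta+\delta_b+33\gamma G_b+35\kappa\rho_b+9\nu.$$
For $c\le1/70$, this gives
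$$\rho_b\le2\delta_b+66\gamma G_b+18\omega.\tag{18}$$

*Movement of the reference point.* By (14),
$$\mathbf y_{b+1}=\sum_j\pi_j^*(t)\mathbf v_j(t)+\eta\sum_j\pi_j^*(t)\big(\chi_j(\mathbf y_{b+1})-\chi_j(\mathbf y_b)\big).$$
Therefore $\|\mathbf y_{b+1}-\mathbf y_b\|_E\le\rho_b+\kappa\|\mathbf y_{b+1}-\mathbf y_b\|_E$, and so
$$\eta\|\chi_j(\mathbf y_{b+1})-\chi_j(\mathbf y_b)\|_E\le2\kappa\rho_b.\tag{19}$$
Applying (16) with $\pi=\pi^*$ and $\ell=t$, we get
$$\mathbf y_{b+1}=\mathbf y_b-\eta U_b\nabla F(\mathbf y_b)-\mathbf n_b-\mathbf q_b.\tag{20}$$
Here $U_b\in[28H,33H]$ is deterministic, $\mathbf n_b$ has conditional mean zero, $\|\mathbf n_b\|_E\le9\nu$, and $\|\mathbf q_b\|_E\le37\kappa\rho_b$.

*Disagreement.* Subtract the instances of (16) for two point masses at $\ell=t$. The two resulting vectors $\pi(s)$ are rows of $\boldsymbol\Phi_{t:s}$, so the initial terms differ by at most $\delta_b/4$. The two values of $U$ differ by at most $4H$. Accounting for the change of corrector with (19), we find
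$$\delta_{b+1}\le\delta_b/4+4\gamma G_b+74\kappa\rho_b+18\nu .$$
For $c\le1/592$, substituting (18) gives
$$\delta_{b+1}\le\delta_b/2+13\gamma G_b+21\omega.$$
Take Euclidean norms over the block indices and use (18) once more. With sums over $0\le b<R$,
$$\sum_b\rho_b^2\lesssim\delta_0^2+\gamma^2\sum_bG_b^2+R\omega^2.\tag{21}$$

**Step 4: Descent.** Smoothness of $F$ and (20) give
$$\begin{aligned}\mathbb EF(\mathbf y_{b+1})\le{}&\mathbb EF(\mathbf y_b)-28\gamma G_b^2+G_b\|\mathbf q_b\|_E\\&+\tfrac32L_F\big(33^2\gamma^2G_b^2+81\nu^2+\|\mathbf q_b\|_E^2\big).\end{aligned}$$
Use $G_b\|\mathbf q_b\|_E\le\gamma G_b^2+\|\mathbf q_b\|_E^2/(4\gamma)$ and $L_F\gamma\le c$. For small enough $c$,
$$\mathbb EF(\mathbf y_{b+1})\le\mathbb EF(\mathbf y_b)-26\gamma G_b^2+122L_F\nu^2+37^2\gamma L^2\rho_b^2.\tag{22}$$

To handle the start, put $\alpha=\eta\varsigma\sqrt{H/\lambda}$. By (13) and (14), $\|\mathbf y_0-\mathbf w_0\|\le\alpha$ and $\delta_0\le2\alpha$. Since $\|\nabla F(\mathbf w_0)\|^2\le2L\Delta$, we have $F(\mathbf y_0)-\inf F\le2\Delta+L\alpha^2$.

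Sum (22) over the blocks and insert (21). The resulting term $\mathcal O(\kappa^2)\,\gamma\sum_bG_b^2$ is absorbed by the descent term when $c$ is a small enough absolute constant. This leaves
$$\gamma\sum_bG_b^2\lesssim\Delta+L\alpha^2+RL_F\nu^2+R\gamma L^2\omega^2.\tag{23}$$

**Step 5: The workers' iterates.** For $k$ in block $b$, smoothness and (13) give
$$\frac1N\sum_j\mathbb E\|\nabla F(\mathbf w_j(k))\|^2\le(G_b+L\rho_b)^2.$$
Combining (12), (21) and (23),
$$S\,\mathcal E_K\lesssim H\sum_b(G_b^2+L^2\rho_b^2)\lesssim\frac{\Delta+L\alpha^2}{\eta}+RH\Big(\frac{\eta L_F\sigma^2}{N}+L^2\omega^2\Big).$$
Finally, $RH\le2S$, $\omega^2\le2\eta^2\Theta$ and $L\alpha^2/\eta=\kappa\varsigma^2/\lambda$. Dividing by $S$ proves (5). ∎

### A.2 Proofs of Corollaries 1 and 2

Entries with a zero denominator are omitted from the minima below. For (6), substitute
$$\eta=\min\left\{\frac c{LH},\Big(\frac{N\Delta}{L_F\sigma^2S}\Big)^{1/2},\Big(\frac{\Delta}{L^2\Theta S}\Big)^{1/3}\right\}$$
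in (5), and bound $1/\eta$ by the sum of the three reciprocals. If $\Delta=0$, the starting point is optimal and $\eta=0$ suffices.

For (7), take
$$\eta=c'\min\left\{\frac1{LH},\frac{N\varepsilon}{L_F\sigma^2},\frac{\sqrt\varepsilon}{L\sqrt\Theta}\right\}$$
with a small absolute constant $c'$. The two middle terms of (5) then contribute at most $\varepsilon/2$. The other two contribute at most $\varepsilon/2$ once $S\ge S_\varepsilon$ with $C$ large enough.

For Corollary 2, note that $\tau_{\max}\le N\bar\tau\le2H\bar\tau\le2\bar\tau S_\varepsilon$. Theorem 2(a) therefore gives $S[4\bar\tau S_\varepsilon]\ge S_\varepsilon$. ∎

### A.3 Proof of Theorem 2

Let $\mathbf r(k)=\mathbf 1-\mathbf A\mathbf u(k)$, and let $k(t)$ be the number of iterations completed by time $t$. If a computation interval $I$ of worker $j$ ends with iteration $k$, put $d_I=r_j(k)$. By Lemma 1, $d_I$ is the increment of $u_j$ at that update, and
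$$\sum_Id_I^2\le2N\,S[T].\tag{24}$$

The entry $r_j$ does not decrease while worker $j$ is inactive, so $r_j(k(t))\le d_I$ for all $t\in I$. For each worker, the intervals ending by time $T$ cover $[0,T')$. Since $\sum_jr_j=N$ at all times,
$$\begin{aligned}N\mu([0,T'))&=\int\sum_jr_j(k(t))\,d\mu(t)\le\sum_Id_I\,\mu(I)\\&\le\sqrt{2N\,S[T]}\,\Big(\sum_I\mu(I)^2\Big)^{1/2}.\end{aligned}$$
This proves (8).

*Part (a).* We may assume $T>\tau_{\max}$. Take $T'=T-\tau_{\max}$, and let $\mu$ be Lebesgue measure on $[0,T')$. Then $\sum_I\mu(I)^2\le T'\sum_j\tau_j$, which gives the lower bound.

For the upper bound, write $S=S[T]$ and assume $S>4H$. By Lemma 3, the increments of each $u_j$ sum to at least $S-4H$, and there are at most $T/\tau_j$ of them. Cauchy–Schwarz and (24) give $(S-4H)^2N\bar\tau/T\le2NS$. Hence $S-8H\le2T/\bar\tau$.

*Part (b).* Let $T'$ be the earliest of the workers' last update times up to $T$, and again use Lebesgue measure. By the strong law of large numbers, $T'/T\to1$ and $T^{-1}\sum_I|I|^2\to\sum_j\mathbb EX_j^2/\mathbb EX_j$ almost surely. Now apply (8).

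*Part (c).* Write the periods as $(T_{r-1},T_r]$, and assume $R'=R-N>0$. Since $n_{j,r}\ge m/N$, every worker updates during the last $N$ periods. We may therefore take $T'>T_{R'}$ and let $\mu$ put unit mass at each of $T_1,\dots,T_{R'}$.

Suppose an interval $I$ of worker $j$ has $\mu(I)=g\ge2$. It then contains $g-1$ whole periods, in which the worker finishes at most $m$ samples in total. By Cauchy–Schwarz, the sum of $m/n_{j,r}$ over these periods is at least $(g-1)^2$. Consequently,
$$\sum_I(\mu(I)-1)_+^2\le\sum_{r\le R'}\sum_j\frac m{n_{j,r}}\le NR'.$$
Since $g^2\le(g-1)_+^2+2g$ and $\sum_I\mu(I)=NR'$, we have $\sum_I\mu(I)^2\le3NR'$. Inequality (8) gives $S[T]\ge R'/6$. ∎

### A.4 Auxiliary Lemmas

These lemmas hold for every schedule under Assumption 1.

**Lemma 1 (Counters).** *Fix $s$, and let $\mathbf r(k)=\mathbf 1-\mathbf A\mathbf u^s(k)$. Then $\mathbf r(k)\ge\mathbf 0$, $\mathbf 1^\top\mathbf r(k)=N$, and*
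$$\mathbf u^s(k+1)-\mathbf u^s(k)=\mathbf D_k\mathbf r(k)\ge\mathbf 0.$$
*If $j\notin\mathcal N(k)$, then $r_j(k+1)\ge r_j(k)$. Moreover,*
$$\sum_{k=s}^{t-1}\|\mathbf D_k\mathbf r(k)\|^2\le2\cdot\mathbf 1^\top\mathbf u^s(t).$$

*Proof.* The formula for the increment restates (4). It implies $\mathbf r(k+1)=(\mathbf I-\mathbf A\mathbf D_k)\mathbf r(k)=\mathbf M_k^\top\mathbf r(k)$. The matrix $\mathbf M_k$ is stochastic, and its diagonal entry is $1$ at an inactive worker. Together with $\mathbf r(s)=\mathbf 1$, this proves all claims except the last.

Let $Q(\mathbf u)=\mathbf 1^\top\mathbf u-\frac12\mathbf u^\top\mathbf A\mathbf u$ and $\mathbf d=\mathbf D_k\mathbf r(k)$. At iteration $k$, the value of $Q$ increases by
$$\mathbf r(k)^\top\mathbf d-\tfrac12\mathbf d^\top\mathbf A\mathbf d\ge\tfrac12\|\mathbf d\|^2.$$
Sum over $k$, and use $Q(\mathbf 0)=0$ and $Q(\mathbf u)\le\mathbf 1^\top\mathbf u$. ∎

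**Lemma 2 (Weights).** *Fix $s\le t$ and a probability vector $\pi(t)$. For $s\le k<t$, put*
$$\pi(k)=\mathbf M_k^\top\pi(k+1),\qquad\mathbf a(k)=\mathbf D_k\pi(k+1)\ge\mathbf 0,\qquad U=\sum_{k=s}^{t-1}\mathbf 1^\top\mathbf a(k).$$

*(i) If $\mathbf X(k+1)=\mathbf M_k\mathbf X(k)+\mathbf D_k\mathbf E(k)$, then*
$$\pi(t)^\top\mathbf X(t)=\pi(s)^\top\mathbf X(s)+\sum_k\mathbf a(k)^\top\mathbf E(k).$$
*In particular, $U=\pi(t)^\top\mathbf u^s(t)$.*

*(ii) For every $j$, $\big|\sum_ka_j(k)-U/N\big|\le2H/N$.*

*(iii) $\sum_k\|\mathbf a(k)\|^2\le(2U+H)/N$.*

*Proof.* Part (i) follows by multiplying the recursion by $\pi(k+1)^\top$ and telescoping.

Each $\pi(k)$ is a probability vector, and symmetry of $\mathbf A$ gives
$$\pi(k)=\pi(k+1)-\mathbf A\mathbf a(k).\tag{25}$$
Summing (25) and multiplying by $\mathbf Z$ yields
$$\sum_k\mathbf a(k)-\frac UN\mathbf 1=\mathbf Z\big(\pi(t)-\pi(s)\big).$$
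By (9), this proves (ii).

For (iii), let $\varphi(k)=\pi(k)^\top\mathbf Z\pi(k)\in[0,H/N]$, and write $\mathbf a=\mathbf a(k)$. Since $\pi(k+1)^\top\mathbf a=\|\mathbf a\|^2$, equations (9) and (25) give
$$\begin{aligned}\varphi(k)&=\varphi(k+1)-2\|\mathbf a\|^2+\tfrac2N\mathbf 1^\top\mathbf a+\mathbf a^\top\mathbf A\mathbf a\\&\le\varphi(k+1)-\|\mathbf a\|^2+\tfrac2N\mathbf 1^\top\mathbf a .\end{aligned}$$
Summing over $k$ completes the proof. ∎

**Lemma 3 (Meeting of traces).** *For all $s\le t$ and all $i,j$,*
$$|u_i^s(t)-u_j^s(t)|\le4H.$$
*If $n=\max_lu_l^s(t)>0$, then any two rows of $\boldsymbol\Phi_{t:s}$ have total variation distance at most $8H/n$.*

*Proof.* Run independent Markov chains $Y_k,Y_k'$ for $k=t,t-1,\dots,s$, starting at $Y_t=i$ and $Y_t'=j$. The transition from index $k+1$ to index $k$ uses $\mathbf M_k$. Say that a chain *moves* in this transition if its current state lies in $\mathcal N(k)$, even if the step of $\mathbf P$ leaves it in place. By Lemma 2(i), $u_i^s(t)$ is the expected number of moves of $Y$.

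Stop both chains when they first meet, or at index $s$ if they never meet. Let $\theta$ be the stopping index, $p$ the probability of meeting, and $V$ the expected total number of moves until stopping.

Consider a transition from states $x\ne x'$. By (9),
$$\mathbf P\mathbf Z=\mathbf Z-\mathbf I+\mathbf J,\qquad\mathbf P\mathbf Z\mathbf P=\mathbf Z-2(\mathbf I-\mathbf J)+\mathbf A .$$
The conditional expected change of $Z_{Y,Y'}$ is therefore $0$ if neither chain moves, $1/N$ if one moves, and $2/N-P_{xx'}$ if both move. In the last case, the chains meet in this transition with probability
$$(\mathbf P^2)_{xx'}\ge P_{xx'}(P_{xx}+P_{x'x'})\ge P_{xx'}.$$
So the subtracted terms $P_{xx'}$ have expected sum at most $p\le1$. The total change of $Z_{Y,Y'}$ is at most $2H/N$. Hence $V/N-1\le2H/N$, that is,
$$V\le2H+N\le4H.$$

By the Markov property, $u_i^s(t)$ equals the expected number of moves of $Y$ until stopping, plus $\mathbb E\,u^s_{Y_\theta}(\theta)$. This last term is the same for both chains, because either they have met or $\theta=s$ and the counters vanish. Thus $|u_i^s(t)-u_j^s(t)|\le V\le4H$.

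By Lemma 1, the counters are nondecreasing, so the same term is at most $pn$. Therefore
$$n-4H\le u_i^s(t)\le4H+pn,$$
which gives $1-p\le8H/n$. Letting the chains move together after they meet couples rows $i$ and $j$ of $\boldsymbol\Phi_{t:s}$ with disagreement probability at most $1-p$. ∎
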